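# Sharp Calibration of Geometric Losses in Sinkhorn Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The g-logistic loss of Mensch, Blondel and Peyré is a convex substitute for optimal transport losses. Its excess risk is known to control the Hausdorff divergence, which is only a lower bound on the Sinkhorn divergence. We prove that it controls the Sinkhorn divergence itself, with the factor $(1+e^{\Delta/2})/2$, where $\Delta$ is the largest cost between two classes. This factor is optimal for every admissible cost on every compact space. We also determine the whole calibration function up to universal constants, and its exact asymptotics for large costs and small risks. Two applications follow: a sharp transport-entropy inequality, and a sharp calibration bound in energy distance.

## 1. Introduction

Optimal transport gives a natural way to score a predicted distribution when some errors cost more than others (Frogner et al., 2015). Its regularized and debiased version, the Sinkhorn divergence $S$ (Genevay et al., 2018; Feydy et al., 2019), is widely used for this purpose. Composed with a softmax, however, it is not convex in the scores of the model.

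Mensch et al. (2019) introduced a convex alternative, the g-logistic loss. Their main guarantee (their Proposition 5) bounds the error in the asymmetric Hausdorff divergence $D$ by the excess g-logistic risk. Since $D\le S$, this gives no rate for the transport loss that the g-logistic loss replaces. We find the optimal such rate. The key step is the reverse inequality

$$S(\alpha,\beta)\le \frac{1+e^{\Delta/2}}{2}\,D(\alpha,\beta),\qquad \Delta=\max C,$$

which holds for all probability measures, with no condition on their supports, on the dimension, or on the smoothness of the cost $C$.

**Organization and contributions.**

- We recall the g-logistic loss and the known comparisons between geometric divergences (§2).
- We give variational formulas for $D$ and $S-D$, and estimates on the Markov operator that links them (§3).
- We prove calibration in Sinkhorn divergence, with the best linear constant for each cost. We then show that an excess risk $r$ allows a worst-case Sinkhorn error of order exactly $\min\{\Delta,\sqrt r\log(1+e^{\Delta/2}\sqrt r)\}$ (§4).
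- We find the best constant between $S$ and the relative entropy, and we bound the regret of cost-sensitive prediction with constants polynomial in $\Delta$ (§5).

**Notation.** The output space $\mathcal Y$ is a compact metric space. Greek letters $\alpha,\beta$ denote probability measures on it, and $\langle\alpha,f\rangle=\int f\,d\alpha$. We write $(\varphi,\chi)_\beta=\langle\beta,\varphi\chi\rangle$ and $\operatorname{osc}\varphi=\max\varphi-\min\varphi$. The symbols $\lesssim$ and $\asymp$ hide universal positive constants only.

## 2. Background

### 2.1. Regularized transport and the g-logistic loss

We call a cost $C$ *admissible* if it is continuous, symmetric, zero on the diagonal and not identically zero, and if $k=e^{-C/2}$ is a positive definite universal kernel. This is the setting of Feydy et al. (2019), on which the g-logistic loss is built. It includes $\|y-y'\|$ and $\|y-y'\|^2$ on compact subsets of $\mathbb R^d$. All costs below are admissible, and hence nonnegative. We let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and set

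$$\Delta=\max C,\qquad \lambda=\tanh\frac\Delta4,\qquad \theta=1-\lambda=\frac{2}{1+e^{\Delta/2}},\qquad q=\frac\theta\lambda .$$

Let $\mathrm{OT}(\alpha,\beta)$ be the minimum of $\langle\pi,C\rangle+2\,\mathrm{KL}(\pi|\alpha\otimes\beta)$ over the couplings $\pi$ of $\alpha$ and $\beta$. The Sinkhorn negentropy and the two divergences are

$$\Omega(\alpha)=-\tfrac12\mathrm{OT}(\alpha,\alpha),\qquad S(\alpha,\beta)=\mathrm{OT}(\alpha,\beta)+\Omega(\alpha)+\Omega(\beta),$$

$$D(\alpha,\beta)=\Omega(\alpha)-\Omega(\beta)-\langle\alpha-\beta,\nabla\Omega(\beta)\rangle .$$

**Potentials.** We use the following standard facts (Feydy et al., 2019, §2; Lavenant et al., 2026a, §2). The first reference assumes that $C$ is Lipschitz. This always holds after adding $\max_z|C(y,z)-C(y',z)|$ to the metric, which preserves the topology.

With $T(f,\beta)(y)=-2\log\langle\beta,k(y,\cdot)e^{f/2}\rangle$, we have

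$$\mathrm{OT}(\alpha,\beta)=\max_{f\in\mathcal C(\mathcal Y)}\ \langle\beta,f\rangle+\langle\alpha,T(f,\beta)\rangle, \tag{1}$$

and some maximizer satisfies $f=T(T(f,\beta),\alpha)$ on all of $\mathcal Y$. The function $\Omega$ is weak$^\star$ continuous, strictly convex and differentiable along segments. Finally, $\nabla\Omega(\beta)=2\log h_\beta$ and $\Omega(\beta)=2\langle\beta,\log h_\beta\rangle$, where $h_\beta$ is the unique positive continuous solution of

$$h_\beta=\int \frac{k(\cdot,y)}{h_\beta(y)}\,d\beta(y). \tag{2}$$

By (2), $h_\beta\in\mathcal H$ and $\langle u,h_\beta\rangle_{\mathcal H}=\langle\beta,u/h_\beta\rangle$ for all $u\in\mathcal H$. In particular $\|h_\beta\|_{\mathcal H}=1$.

**Loss and link.** For a score $f\in\mathcal C(\mathcal Y)$, let $\Omega^\star(f)=\max_\beta\langle\beta,f\rangle-\Omega(\beta)$. The maximizer is the *g-softmax* of $f$. The *g-logistic loss* is the Fenchel-Young loss (Blondel et al., 2020)

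$$\ell(\alpha,f)=\Omega^\star(f)+\Omega(\alpha)-\langle\alpha,f\rangle .$$

### 2.2. Calibration in Hausdorff divergence

Let $(x,\alpha)$ be a random pair made of an input and a target distribution, and let $\beta^\star(x)=\mathbb E[\alpha\,|\,x]$. A measurable model $g:\mathcal X\to\mathcal C(\mathcal Y)$ predicts $\beta_g(x)$, the g-softmax of $g(x)$. Its risk is $\mathcal R(g)=\mathbb E\,\ell(\alpha,g(x))$. Conditioning on $x$ shows that $g^\star=\nabla\Omega\circ\beta^\star$ minimizes $\mathcal R$, and that

$$r(g):=\mathcal R(g)-\mathcal R(g^\star)=\mathbb E\,\ell(\beta^\star(x),g(x)).$$

In the same way, the excess Hausdorff risk of $\beta_g$ equals $\mathbb E\,D(\beta^\star(x),\beta_g(x))$. The bound in Proposition 5 of Mensch et al. (2019) therefore reads

$$\mathbb E\,D(\beta^\star(x),\beta_g(x))\le r(g). \tag{3}$$

Indeed, if $\beta$ is the g-softmax of $f$, first-order optimality gives $\ell(\alpha,f)-D(\alpha,\beta)=\langle\alpha-\beta,\nabla\Omega(\beta)-f\rangle\ge0$.

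We study the larger *Sinkhorn error*

$$\mathcal S(g)=\mathbb E\,S(\beta^\star(x),\beta_g(x)).$$

When $\alpha$ is a function of $x$, this is the Sinkhorn risk of the model. With noisy targets it measures, as (3) does, the error made on the conditional mean $\beta^\star$. It is not an excess risk over the conditional Sinkhorn barycenter, which the g-logistic loss does not estimate.

### 2.3. Known comparisons between divergences

Feydy et al. (2019) proved $D\le S$. Séjourné et al. (2019) extended this to unbalanced transport, and also bounded $S$ from below by $\|h_\alpha-h_\beta\|_{\mathcal H}^2$. These bounds go in the opposite direction to the one we need.

The closest work is that of Lavenant et al. (2026a). They compute the Hessian of $S$ on the diagonal and study the embedding $\beta\mapsto h_\beta$. They show that the induced geodesic distance is equivalent to $\|h_\alpha-h_\beta\|_{\mathcal H}$, with constants that blow up for small regularization. Lavenant et al. (2026b) compare $S$ with the square of that distance near the diagonal. We are not aware of an earlier determination of the optimal global constant between $S$ and $D$, or of the calibration function.

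General surrogate regret bounds (Nowak-Vila et al., 2019; Bao and Takatsu, 2024) start from a modulus of convexity of the entropy with respect to a norm. They do not compute this modulus for $\Omega$, and $S$ is not a squared norm.

## 3. Variational formulas for geometric divergences

We write both $D$ and $S-D$ as maxima. Our main proof turns the optimizer of the second problem into a competitor for the first. All proofs are in Appendix A.

### 3.1. The Hausdorff divergence

The first formula is a dual form of Proposition 3 of Feydy et al. (2019). It plays the role of the Donsker-Varadhan formula.

**Lemma 1 (Variational form of $D$).** For all $\alpha,\beta$,

$$D(\alpha,\beta)=\max_{u\in\mathcal H,\ u>0}\ 2\Big\langle\alpha,\log\frac{u}{h_\beta}\Big\rangle-\log\|u\|_{\mathcal H}^2 ,$$

and the maximum is attained at $u=h_\alpha$.

### 3.2. The self-transport operator

Fix $\beta$. Following Lavenant et al. (2026a), define

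$$k_\beta(y,y')=\frac{k(y,y')}{h_\beta(y)h_\beta(y')},\qquad K\varphi=\int k_\beta(\cdot,y')\varphi(y')\,d\beta(y').$$

By (2), $K$ is a Markov operator, and it is symmetric in $L^2(\beta)$. For $\varphi\in\mathcal C(\mathcal Y)$ and $u\in\mathcal H$, the reproducing property gives

$$\langle h_\beta K\varphi,u\rangle_{\mathcal H}=(\varphi,u/h_\beta)_\beta,\qquad \|h_\beta K\varphi\|_{\mathcal H}^2=(\varphi,K\varphi)_\beta. \tag{4}$$

**Lemma 2 (Mixing of self-transport).** For all $\alpha,\beta$ and $\varphi\in\mathcal C(\mathcal Y)$:

1. $k_\beta\ge\theta$. Hence $M\varphi=(K\varphi-\theta\langle\beta,\varphi\rangle)/\lambda$ defines a Markov operator, and $(\varphi,K\varphi)_\beta\le\lambda(\varphi,\varphi)_\beta$ when $\langle\beta,\varphi\rangle=0$.
2. $(\varphi,K\varphi)_\beta\le\|\varphi\|_{L^{1+\lambda}(\beta)}^2$.
3. $D(\alpha,\beta)\le\frac{2\lambda}{1+\lambda}\mathrm{KL}(\alpha|\beta)$.

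The first item is a Doeblin bound; see Navas (2026) for another use of such bounds in this setting. The second is a hypercontractive inequality, which is that of Bonami (1970) when $\beta$ is uniform on two points. We obtain it from Birkhoff's contraction theorem, an idea used for matrix norms by Gautier et al. (2020).

### 3.3. The gap between the two divergences

**Lemma 3 (Variational form of $S-D$).** For all $\alpha,\beta$,

$$S(\alpha,\beta)-D(\alpha,\beta)=2\max_{v\in\mathcal C(\mathcal Y),\ v>0}\ \big[\langle\beta,\log v\rangle-\langle\alpha,\log Kv\rangle\big] .$$

The maximum is attained at some $v$ with $\langle\beta,v\rangle=1$ and $v\le1/\theta$.

Taking $v=1$ recovers $D\le S$.

## 4. Calibration in Sinkhorn divergence

### 4.1. The optimal linear bound

The following proposition is our main result.

**Proposition 1 (Sharp calibration of the g-logistic loss).** For all $\alpha,\beta$,

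$$D(\alpha,\beta)\le S(\alpha,\beta)\le\frac{1+e^{\Delta/2}}2\,D(\alpha,\beta). \tag{5}$$

For every data distribution and every model $g$,

$$\mathbb E\,S(\beta^\star(x),\beta_g(x))\le\frac{1+e^{\Delta/2}}2\,\big(\mathcal R(g)-\mathcal R(g^\star)\big). \tag{6}$$

For each admissible cost, the constant $(1+e^{\Delta/2})/2$ is the smallest possible in both (5) and (6).

Every rate for the g-logistic excess risk, fast rates included, thus carries over to the Sinkhorn error. The best constant depends on the cost only through its maximum.

**General regularization.** The Sinkhorn divergence $S_\varepsilon$ with regularization $\varepsilon$ is $\varepsilon/2$ times our $S$ for the cost $2C/\varepsilon$. The symmetric Hausdorff divergence $H_\varepsilon$ of Feydy et al. (2019) is obtained in the same way from $\frac12(D(\alpha,\beta)+D(\beta,\alpha))$. When $2C/\varepsilon$ is admissible, (5) completes their inequality into

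$$H_\varepsilon\le S_\varepsilon\le\tfrac12\big(1+e^{\max C/\varepsilon}\big)H_\varepsilon .$$

The example of Appendix A.2 shows that this constant is optimal too.

### 4.2. The calibration function

The constant in (6) is exponential in $\Delta$, but it governs only very small risks. To describe all regimes, let $\Psi_C(r)$ be the supremum of $\mathcal S(g)$ over all data distributions and all models with $r(g)\le r$. Define

$$\Theta(s)=\sup_{\sigma\in\mathbb R}\,(s\sigma-\cosh\sigma+1)=s\operatorname{arsinh}s-\sqrt{1+s^2}+1,\qquad A(r)=q\,\Theta\Big(\frac{\sqrt{2r}}q\Big).$$

**Proposition 2 (Calibration function).** For every admissible cost and every $r>0$,

$$\frac{A(r)}{1+2r}-2r\ \le\ \Psi_C(r)\ \le\ \frac{A(r)}\lambda+\Big(1+\frac\Delta3\Big)r. \tag{7}$$

Consequently $\Psi_C(r)/A(r)\to1$ as $\Delta\to\infty$ and $r\to0$, at any relative speed and uniformly over costs. Moreover, for all admissible costs and all $r>0$,

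$$\Psi_C(r)\asymp\min\Big\{\Delta,\ \sqrt r\,\log\big(1+e^{\Delta/2}\sqrt r\big)\Big\}. \tag{8}$$

**Special cases.** Let $\Delta\ge1$. For $r\le e^{-\Delta}$, the calibration function is of order $e^{\Delta/2}r$. For $e^{-\Delta/2}\le r\le1$, it is of order $\Delta\sqrt r$. In all regimes $\mathcal S(g)\lesssim\Delta\sqrt{r(g)}$, with no exponential factor.

## 5. Applications

### 5.1. A transport-entropy inequality

Our results also give the optimal linear Sinkhorn calibration of the ordinary logistic loss, whose excess risk is a relative entropy.

**Proposition 3 (Sinkhorn divergence and relative entropy).** For all $\alpha,\beta$,

$$S(\alpha,\beta)\le\sinh(\Delta/2)\,\mathrm{KL}(\alpha|\beta).$$

The constant is optimal for each admissible cost.

### 5.2. Cost-sensitive prediction

Assume now that $C$ has *negative type*, that is, $C(y,y')=\|\Phi(y)-\Phi(y')\|^2$ for a map $\Phi$ into a Hilbert space. This covers the 0-1, absolute and quadratic costs. The associated energy distance is

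$$N(\alpha,\beta)=-\tfrac12\big\langle(\alpha-\beta)\otimes(\alpha-\beta),C\big\rangle=\Big\|\int\Phi\,d(\alpha-\beta)\Big\|^2 .$$

Let $\hat y(x)$ and $y^\star(x)$ be measurable minimizers of $y\mapsto\langle\beta,C(y,\cdot)\rangle$ for $\beta=\beta_g(x)$ and $\beta=\beta^\star(x)$, respectively.

**Proposition 4 (Calibration in energy distance).** Let $C$ be admissible and of negative type, and let $\kappa=1+\frac\Delta4\big(1+\tanh\frac\Delta4\big)$. Then $N\le\kappa D$. For every data distribution and every model,

$$\mathbb E\,N(\alpha,\beta_g(x))-\mathbb E\,N(\alpha,\beta^\star(x))\le\kappa\,r(g), \tag{9}$$

$$\mathbb E\,\big\langle\alpha,\,C(\hat y(x),\cdot)-C(y^\star(x),\cdot)\big\rangle\le2\sqrt{\Delta\,\kappa\,r(g)}. \tag{10}$$

For every $\Delta>0$, the constant $\kappa$ is optimal in $N\le\kappa D$ and in (9) for the quadratic cost on an interval of length $\sqrt\Delta$.

The left sides of (9) and (10) are excess risks even when the targets are noisy.

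## 6. Conclusion

The g-logistic loss is calibrated for the Sinkhorn divergence. Its optimal linear constant is an explicit function of the largest cost, and so is its whole calibration function up to universal factors. The lower bounds use measures on two most distant points. It remains open how much the constants improve when the conditional distributions are assumed regular.

# Appendix

## A. Proofs

We write $S$ and $D$ for $S(\alpha,\beta)$ and $D(\alpha,\beta)$ when the measures are fixed. We often use $1+q=1/\lambda$ and $1+1/q=1/\theta$.

### A.1. Variational formulas—Proofs of Lemmas 1, 2 and 3

*Proof of Lemma 1.* By §2.1, $D=2\langle\alpha,\log(h_\alpha/h_\beta)\rangle$, which is the value of the objective at $u=h_\alpha$. For any positive $u\in\mathcal H$, the Jensen and Cauchy-Schwarz inequalities give

$$\langle\alpha,\log(u/h_\alpha)\rangle\le\log\langle\alpha,u/h_\alpha\rangle=\log\langle u,h_\alpha\rangle_{\mathcal H}\le\log\|u\|_{\mathcal H}.$$

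The objective at $u$ is therefore at most $D$. ∎

*Proof of Lemma 2.* **Item 1.** Since $\|h_\beta\|_{\mathcal H}=1$,

$$h_\beta(y)h_\beta(y')\le\tfrac14\big\langle h_\beta,k(y,\cdot)+k(y',\cdot)\big\rangle_{\mathcal H}^2\le\tfrac12\big(1+k(y,y')\big).$$

As $k\ge e^{-\Delta/2}$, we get $k_\beta\ge2k/(1+k)\ge\theta$. So $M$ is a symmetric Markov operator, and hence a contraction of $L^2(\beta)$. On centered functions, $K=\lambda M$.

**Item 2.** We use Birkhoff's theorem (Birkhoff, 1957; see also Cohen and Fausti, 2023). It states that an integral operator $K$ whose positive continuous kernel has all cross-ratios at most $e^\Delta$ satisfies

$$\operatorname{osc}\log(K\varphi/K\chi)\le\tanh(\Delta/4)\operatorname{osc}\log(\varphi/\chi)$$

for positive continuous $\varphi,\chi$. The cross-ratios of $k_\beta$ equal $\frac{k(y,z)k(y',z')}{k(y,z')k(y',z)}$, which is at most $e^\Delta$. Taking $\chi=1$ gives $\operatorname{osc}\log K\varphi\le\lambda\operatorname{osc}\log\varphi$.

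Fix $p>1+\lambda$. By the Arzelà-Ascoli theorem, $K$ is compact from $L^p(\beta)$ to $\mathcal C(\mathcal Y)$. The form $(\varphi,K\varphi)_\beta$ thus attains its maximum $c\ge1$ on the weakly compact unit ball of $L^p(\beta)$. A maximizer has norm one, and we may take it nonnegative.

The Lagrange condition is $K\varphi=c\,\varphi^{p-1}$, $\beta$-almost everywhere. Since $K\varphi$ is continuous and positive, we can choose a continuous positive version of $\varphi$ for which this holds everywhere. Then $(p-1)\operatorname{osc}\log\varphi\le\lambda\operatorname{osc}\log\varphi$, so $\varphi$ is constant and $c=1$. Letting $p\downarrow1+\lambda$ proves the claim.

**Item 3.** Let $\rho=h_\alpha/h_\beta$. By (4) and item 2,

$$(\varphi,\rho)_\beta=\langle h_\beta K\varphi,h_\alpha\rangle_{\mathcal H}\le\|\varphi\|_{L^{1+\lambda}(\beta)}.$$

The choice $\varphi=\rho^{1/\lambda}$ gives $\langle\beta,\rho^{1+1/\lambda}\rangle\le1$. The Donsker-Varadhan inequality then yields $(1+1/\lambda)\langle\alpha,\log\rho\rangle\le\mathrm{KL}(\alpha|\beta)$, and $D=2\langle\alpha,\log\rho\rangle$. ∎

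*Proof of Lemma 3.* Substitute $f=2\log(v/h_\beta)$ in (1). Then $T(f,\beta)=-2\log(h_\beta Kv)$, so

$$\mathrm{OT}(\alpha,\beta)=-\Omega(\beta)-2\langle\alpha,\log h_\beta\rangle+2\max_v\big[\langle\beta,\log v\rangle-\langle\alpha,\log Kv\rangle\big].$$

Adding $\Omega(\alpha)+\Omega(\beta)$ gives the formula. The equation $f=T(T(f,\beta),\alpha)$ becomes

$$\frac1{v(y)}=\int\frac{k_\beta(y,y')}{Kv(y')}\,d\alpha(y').$$

The objective and this equation are invariant under scaling of $v$, so we may impose $\langle\beta,v\rangle=1$. Integrating against $\beta$ gives $\langle\alpha,1/Kv\rangle=\langle\beta,1/v\rangle\ge1$. Since $k_\beta\ge\theta$, we conclude that $1/v\ge\theta$. ∎

### A.2. The optimal linear bound—Proof of Proposition 1

We build a competitor for Lemma 1, prove two scalar inequalities, and combine them. Optimality is shown last.

#### A.2.1. A family of competitors

Let $v$ be the maximizer given by Lemma 3. For $p,c>0$, set

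$$w=c\,(\theta+\lambda v)^{-p},\qquad \bar w=\langle\beta,w\rangle,\qquad u=h_\beta\,Mw .$$

We have $Mw=K\big(\bar w+(w-\bar w)/\lambda\big)$. By (4), $u\in\mathcal H$ and

$$\|u\|_{\mathcal H}^2=\bar w^2+\lambda^{-2}\big(w-\bar w,K(w-\bar w)\big)_\beta. \tag{11}$$

Since $Kv=M(\theta+\lambda v)$ and $M$ is Markov, Jensen's inequality gives $Mw\ge c\,(Kv)^{-p}>0$. Lemma 1 then yields $D\ge2\log c-2p\langle\alpha,\log Kv\rangle-\log\|u\|_{\mathcal H}^2$. By Lemma 3, this is

$$p\,(S-D)\le D+\log\|u\|_{\mathcal H}^2+2p\langle\beta,\log v\rangle-2\log c. \tag{12}$$

#### A.2.2. Two scalar inequalities

For a real number $v>0$, define

$$\zeta=\theta+\lambda v,\qquad \eta=\frac{\zeta^{-q}-1}{\theta},\qquad B(\eta)=\frac{|1+\eta|^{1+\lambda}-1-(1+\lambda)\eta}{1+\lambda}\ \ge0 .$$

The function $\eta$ of $v$ is convex, vanishes at $v=1$, and has derivative $-\zeta^{-1/\lambda}$. The weighted AM-GM inequality gives $\zeta^{1/\lambda}\ge v$, and therefore

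$$|\eta|\le|\log v|. \tag{13}$$

We also record that, for $s\ge0$,

$$(1+\lambda)B(-s)\le\lambda s^2+2\theta(s-1)_+ . \tag{14}$$

For $s\le1$ this follows from $(1-s)^{1+\lambda}\le(1-s)(1-\lambda s)$. For $s=1+d>1$ it follows from $d^{1+\lambda}\le\lambda d^2+\theta d$.

**Lemma 4 (Scalar inequalities).** For $0<v\le1/\theta$:

1. $\lambda\eta+qB(\eta)\le\theta(v-1)-\log v$.
2. If $q\le1$, then $\sqrt q\,B(\eta)\le v-1-\log v$.

*Proof.* **Item 1.** View $Q=\theta(v-1)-\log v$ as a function of $\eta$. Then $Q'=\zeta^{1/\lambda}(1/v-\theta)$, so $Q(0)=0$ and $Q'(0)=\lambda$. Differentiating again, and using $\zeta^{-q}=1+\theta\eta$,

$$Q''(\eta)=\theta\,\frac{\zeta^{1/\lambda}}v\,\frac{v-1+1/v}{1+\theta\eta}\ \ge\ \theta\,\frac{1+\eta^2}{1+\theta\eta}. \tag{15}$$

The inequality uses $\zeta^{1/\lambda}\ge v$, the bound $v-1+1/v\ge1+\log^2v$, and (13). On the other side, $B(0)=B'(0)=0$, and $qB''(\eta)=\theta(1+\eta)^{-\theta}$ for $\eta>-1$.

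*Case $\eta\ge-3/4$.* Bernoulli's inequality gives

$$(1+\eta)^{-\theta}=\Big(1-\frac\eta{1+\eta}\Big)^\theta\le\frac{1+\lambda\eta}{1+\eta}.$$

Since $\theta\lambda\le1/4\le1+\eta$, it follows that

$$(1+\theta\eta)(1+\eta)^{-\theta}\le1+\frac{\theta\lambda\eta^2}{1+\eta}\le1+\eta^2 .$$

Thus $qB''\le Q''$ on this range. Integrating twice from $0$ proves the claim.

*Case $\eta=-s$ with $s>3/4$.* By (13), $s\le\log v\le\log(1/\theta)$, so $\theta\le e^{-s}<1/2$. By (15), $Q''(-t)\ge\theta(1+t^2)(1+\theta t)$ for $0\le t\le s$. Integrating twice,

$$Q(-s)+\lambda s\ge\theta P(s),\qquad P(s)=\frac{s^2}2+\frac{\theta s^3}6+\frac{s^4}{12}+\frac{\theta s^5}{20}.$$

It remains to prove $B(-s)/\lambda\le P(s)$.

Suppose first that $s\le1$. The power series of $B(-s)/\lambda$ begins with $s^2/2+\theta s^3/6$, has nonnegative coefficients, and sums to $1/(2-\theta)$ at $s=1$. Its remaining terms thus sum to at most

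$$s^4\Big(\frac1{2-\theta}-\frac12-\frac\theta6\Big)\le\frac{s^4}{12},$$

because the bracket increases with $\theta$ and equals $1/12$ at $\theta=1/2$.

Suppose now that $s=1+d>1$. Then $\theta\le e^{-s}\le1/(es)\le3/(8s)$, so $\lambda\ge5/8$. By (14),

$$\frac{B(-s)}\lambda-\frac{s^2}2\le\theta\Big(\frac{s^2}{2(1+\lambda)}+\frac{2d}{\lambda(1+\lambda)}\Big)\le\theta\Big(\frac{s^2}3+2d\Big).$$

The bound on $\theta$ also gives $s^4/12\ge2\theta s^5/9$, so $P(s)-s^2/2\ge\theta(s^3/6+s^5/4)$. Expanding in $d$ and dropping the positive terms of degree at least three,

$$\frac{s^3}6+\frac{s^5}4-\frac{s^2}3-2d\ \ge\ \frac{1-11d+32d^2}{12}.$$

The right side is positive since $11^2<4\cdot32$. This proves item 1.

**Item 2.** Let $v\ge1$ and $\eta=-s$. By (14) and $4(s-1)\le s^2$, we have $B(-s)\le s^2/2$. By (13), this is at most $\frac12\log^2v\le v-1-\log v$.

Let now $v\le1$, so that $\eta\ge0$. Since $q\le1$, Bernoulli's inequality gives $\theta^{-q}=(1+1/q)^q\le2$. Hence

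$$\zeta^{1/\lambda}=\zeta\,\zeta^q\ge2\sqrt{\theta\lambda v}\;\theta^q\ge\sqrt{\theta\lambda v}.$$

Using $(1-v)/\sqrt v\ge|\log v|\ge\eta$ and $B'(\eta)=(1+\eta)^\lambda-1\le\lambda\eta$, we obtain

$$\frac{d}{d\eta}(v-1-\log v)=\zeta^{1/\lambda}\,\frac{1-v}v\ge\sqrt{\theta\lambda}\,\eta\ge\sqrt q\,B'(\eta).$$

Integrating from $0$ concludes the proof. ∎

#### A.2.3. Proof of the upper bounds

Take $p=q$ and $c=1$ in §A.2.1. Then $w=1+\theta\eta$, where $\eta$ now denotes the function $y\mapsto\eta(v(y))$. Set

$$m=\langle\beta,\eta\rangle,\qquad b=\langle\beta,B(\eta)\rangle,\qquad I=-\langle\beta,\log v\rangle .$$

We have $b\ge0$. Jensen's inequality and $\langle\beta,v\rangle=1$ give $m\ge0$ and $I\ge0$. Since $v\le1/\theta$, we may integrate Lemma 4 against $\beta$, which yields

$$\lambda m+qb\le I,\qquad qb^2\le I^2. \tag{16}$$

The second inequality comes from item 2 of Lemma 4 if $q\le1$, and from $qb\le I$ if $q\ge1$.

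By item 2 of Lemma 2,

$$\big(1+\eta,K(1+\eta)\big)_\beta\le\big(1+(1+\lambda)(m+b)\big)^{2/(1+\lambda)}\le1+2(m+b)+\theta(m+b)^2 .$$

The last step holds because $t\mapsto(1+(1+\lambda)t)^{2/(1+\lambda)}$ has second derivative at most $2\theta$ on $[0,\infty)$. Subtracting $(1+m)^2$ gives

$$\big(\eta-m,K(\eta-m)\big)_\beta\le2b+\theta(m+b)^2-m^2 .$$

We insert this in (11), and then use $b^2+2mb-\lambda m^2\le2b^2/\lambda$ and (16):

$$\begin{aligned}
\|u\|_{\mathcal H}^2&\le(1+\theta m)^2+q^2\big(2b+\theta(m+b)^2-m^2\big)\\
&=1+2q(\lambda m+qb)+q^2\theta\,(b^2+2mb-\lambda m^2)\\
&\le1+2qI+2q^3b^2\\
&\le1+2qI+2q^2I^2\ \le\ e^{2qI}.
\end{aligned}$$

Inequality (12) now gives $q(S-D)\le D$, that is, $S\le D/\theta$. This proves (5), and (6) follows from (3).

#### A.2.4. Optimality

Every pair $(\alpha,\beta)$ is realized by a learning problem. Take the deterministic target $\alpha$ and the constant model $g=\nabla\Omega(\beta)$. Then

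$$\beta_g=\beta,\qquad r(g)=D(\alpha,\beta),\qquad \mathcal S(g)=S(\alpha,\beta). \tag{17}$$

It therefore suffices to treat (5).

Choose $y_+,y_-$ with $C(y_+,y_-)=\Delta$, and a continuous $\xi:\mathcal Y\to[-1,1]$ with $\xi(y_\pm)=\pm1$. Let $\beta$ be uniform on these two points, and let $\alpha_t=(1+t\xi)\beta$ for $0<t<1$. On the two points, $h_\beta^2=(1+e^{-\Delta/2})/2$ and $K\xi=\lambda\xi$. For $0\le s<1$, Lemma 3 with $v=1-s\xi$ gives

$$S(\alpha_t,\beta)-D(\alpha_t,\beta)\ge2t\operatorname{artanh}(\lambda s)-\log\frac{1-\lambda^2s^2}{1-s^2}. \tag{18}$$

Take $s=\lambda t/(1-\lambda^2)$ and let $t\to0$. Since $\mathrm{KL}(\alpha_t|\beta)=t^2/2+O(t^4)$, inequality (18) and item 3 of Lemma 2 give

$$S-D\ge\frac{\lambda^2t^2}{1-\lambda^2}+O(t^4),\qquad D\le\frac{\lambda t^2}{1+\lambda}+O(t^4). \tag{19}$$

Hence $\liminf_{t\to0}S/D\ge1+\lambda/\theta=1/\theta$. The upper bound in (19) also holds for $D(\beta,\alpha_t)$, which proves optimality for the symmetric Hausdorff divergence. ∎

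### A.3. The calibration function—Proof of Proposition 2

The derivative of $t\mapsto\Theta(\sqrt t)$ is $\operatorname{arsinh}(\sqrt t)/(2\sqrt t)$, which is positive and decreasing. So $A$ is increasing and concave, with $A(0)=0$. In particular $A(cr)\le cA(r)$ for $c\ge1$.

**Upper bound in (7).** With $v$ as in §A.2.1, let $z=\log(\theta+\lambda v)$. Let $\bar z$ and $\sigma^2$ be its mean and variance under $\beta$. We have $z\ge\log\theta\ge-\Delta/2$. We also have $\langle\beta,e^z\rangle=1$, so $\bar z\le0$.

Take $0<p<3/\Delta$ and $c=e^{p\bar z}$. Then $w=e^\tau$, where $\tau=-p(z-\bar z)$ is centered and $2\tau\le p\Delta$. In particular $\bar w\ge1$. By (11) and item 1 of Lemma 2,

$$\|u\|_{\mathcal H}^2\le\bar w^2+\frac{\operatorname{Var}_\beta w}\lambda\le1+\frac{\langle\beta,e^{2\tau}\rangle-1}\lambda\le1+\frac{2p^2\sigma^2}{\lambda(1-p\Delta/3)}. \tag{20}$$

The last step is Bernstein's bound $e^a-1-a\le a^2/(2(1-L/3))$, valid for $a\le L$ and $0\le L<3$.

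Next, $\log v-z\le ve^{-z}-1=q(1-e^{-z})$. Let $W$ be the difference of two independent copies of $z$ under $\beta$. Then

$$\langle\beta,e^{-z}\rangle=\langle\beta,e^{z}\rangle\langle\beta,e^{-z}\rangle=\mathbb E\cosh W .$$

We have $\mathbb EW^2=2\sigma^2$ and $\mathbb EW^4=2\langle\beta,(z-\bar z)^4\rangle+6\sigma^4\ge8\sigma^4$. Log-convexity of moments gives $\mathbb EW^{2n}\ge(2\sigma)^{2n}/2$ for all $n\ge1$. Summing the series of $\cosh$,

$$2\langle\beta,\log v-z\rangle\le-q(\cosh2\sigma-1). \tag{21}$$

Write $1/p=\Delta/3+a$ with $a>0$. Inserting (20) and (21) in (12) and dividing by $p$,

$$S-D\le\frac\Delta3D+aD+\frac{2\sigma^2}{\lambda a}-q(\cosh2\sigma-1).$$

We take the infimum over $a$ and use the definition of $\Theta$:

$$S-\Big(1+\frac\Delta3\Big)D\le2\sigma\sqrt{2D/\lambda}-q(\cosh2\sigma-1)\le A(D/\lambda)\le\frac{A(D)}\lambda .$$

Jensen's inequality and (3) give the upper bound in (7).

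**Lower bound in (7).** Use (18) with $s=\tanh\sigma$, where $\sigma$ is now defined by $\sinh2\sigma=t/q$. Then

$$\operatorname{artanh}s-\operatorname{artanh}(\lambda s)\le\frac{\theta s}{1-s^2}=\frac{\lambda t}2,$$

$$\log\frac{1-\lambda^2s^2}{1-s^2}\le(1-\lambda^2)\sinh^2\sigma\le q(\cosh2\sigma-1).$$

Hence $S(\alpha_t,\beta)\ge q\,\Theta(t/q)-t^2=A(t^2/2)-t^2$. Moreover,

$$D(\alpha_t,\beta)\le\mathrm{KL}(\alpha_t|\beta)=\sum_{n\ge1}\frac{t^{2n}}{2n(2n-1)}\le\frac{t^2}2(1+t^2).$$

With $t^2=2r/(1+2r)$, we get $D(\alpha_t,\beta)\le r$ and $S(\alpha_t,\beta)\ge A(r)/(1+2r)-2r$. We conclude with (17).

**Asymptotics.** Let $\Lambda(r)=\sqrt r\log(1+e^{\Delta/2}\sqrt r)$. Since $\Theta'=\operatorname{arsinh}$ is concave on $[0,\infty)$, we have $\Theta(s)\asymp s\operatorname{arsinh}s\asymp s\log(1+s)$. For $\Delta\ge1$ we have $1/q\asymp e^{\Delta/2}$, and so $A\asymp\Lambda$.

The map $s\mapsto s/\log(1+e^{\Delta/2}s)$ is increasing. Evaluating it at $\max(\sqrt r,e^{-\Delta/4})$ gives

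$$\frac{\Delta r}{\Lambda(r)}\le4\max\big(\sqrt r,e^{-\Delta/4}\big). \tag{22}$$

The terms of (7) that are linear in $r$ are thus negligible against $A(r)$ as $\Delta\to\infty$ and $r\to0$. Since $\lambda\to1$, we get $\Psi_C(r)/A(r)\to1$ uniformly.

**Proof of (8).** We always have $S\le\mathrm{OT}\le\Delta$, so $\Psi_C\le\Delta$. By the previous step, there are universal $\Delta_0\ge1$ and $r_0\in(0,1]$ such that $\Psi_C\asymp\Lambda$ when $\Delta\ge\Delta_0$ and $r\le r_0$. We distinguish three ranges.

- If $\Delta\ge\Delta_0$ and $r\le r_0$, then $\Lambda(r)\lesssim\Delta$, and (8) holds.
- If $\Delta\ge\Delta_0$ and $r>r_0$, then (22) gives $\Lambda(r_0)\gtrsim\Delta$. By monotonicity, both sides of (8) are of order $\Delta$.
- If $\Delta<\Delta_0$, the right side of (8) is of order $\min(\Delta,r)$, and (6) gives the upper bound. For the lower bound, $D(\cdot,\delta_{y_-})$ is continuous on the segment from $\delta_{y_-}$ to $\delta_{y_+}$, with end values $0$ and $\Delta$. It thus takes the value $\min(\Delta,r)$, and we conclude with $S\ge D$ and (17). ∎

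### A.4. Transport-entropy inequality—Proof of Proposition 3

By (5) and item 3 of Lemma 2,

$$S\le\frac{2\lambda}{1-\lambda^2}\,\mathrm{KL}(\alpha|\beta)=\sinh(\Delta/2)\,\mathrm{KL}(\alpha|\beta).$$

For optimality, note that (5) also reads $S\ge(S-D)/\lambda$. By (19), $S(\alpha_t,\beta)\ge\lambda t^2/(1-\lambda^2)+O(t^4)$, while $\mathrm{KL}(\alpha_t|\beta)=t^2/2+O(t^4)$. ∎

### A.5. Energy distance—Proof of Proposition 4

**The inequality $N\le\kappa D$.** We follow the Laplace transform method of Bobkov and Götze (1999), with Lemma 1 in place of the Donsker-Varadhan formula.

Let $G(a,a')=e^{-\|a-a'\|^2/2}$ be the Gaussian kernel on the target space of $\Phi$, and let $\mathcal H_G$ be its reproducing kernel Hilbert space. Since $k(y,y')=G(\Phi(y),\Phi(y'))$, composition with $\Phi$ is a contraction from $\mathcal H_G$ to $\mathcal H$.

Fix a unit vector $\omega$ and let $\varphi=\langle\omega,\Phi\rangle$, so that $\operatorname{osc}\varphi\le\sqrt\Delta$. For $s\in\mathbb R$, define

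$$U_s=\int e^{s\varphi(y)+s^2/2}\,G(\cdot,\Phi(y)+s\omega)\,\frac{d\beta(y)}{h_\beta(y)}\ \in\mathcal H_G .$$

Expanding the square in $G$ and using (2) gives $U_s\circ\Phi=e^{s\varphi}h_\beta$. Translation invariance of $G$, item 2 of Lemma 2 and Hoeffding's lemma then give

$$\|e^{s\varphi}h_\beta\|_{\mathcal H}^2\le\|U_s\|_{\mathcal H_G}^2=e^{s^2}(e^{s\varphi},Ke^{s\varphi})_\beta\le e^{s^2}\big\langle\beta,e^{(1+\lambda)s\varphi}\big\rangle^{\frac2{1+\lambda}}\le e^{2s\langle\beta,\varphi\rangle+\kappa s^2}.$$

By Lemma 1, $D\ge2s\langle\alpha-\beta,\varphi\rangle-\kappa s^2$. Optimizing over $s$ and $\omega$ yields $D\ge N/\kappa$.

**Risk bounds.** Since $N$ is a squared Hilbert seminorm, the left side of (9) equals $\mathbb E\,N(\beta^\star(x),\beta_g(x))$. So (9) follows from (3). For a fixed input, the optimality of $\hat y$ for $\beta_g$ gives

$$\begin{aligned}
\langle\beta^\star,C(\hat y,\cdot)-C(y^\star,\cdot)\rangle&\le\langle\beta^\star-\beta_g,\,C(\hat y,\cdot)-C(y^\star,\cdot)\rangle\\
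&=2\Big\langle\Phi(y^\star)-\Phi(\hat y),\int\Phi\,d(\beta^\star-\beta_g)\Big\rangle\le2\sqrt{\Delta\,N(\beta^\star,\beta_g)}.
\end{aligned}$$

Taking expectations and using Jensen's inequality proves (10).

**Optimality.** Let $\mathcal Y=[-\sqrt\Delta/2,\sqrt\Delta/2]$, $C(y,y')=(y-y')^2$ and $\varphi(y)=y$. Let $\beta$ have mean zero and full support.

The elements of $\mathcal H_G$ are analytic on $\mathbb R$, so restriction to $\mathcal Y$ is an isometry onto $\mathcal H$. We have

$$(y'+\partial_{y'})G(y,y')=y\,G(y,y'),\qquad (y+\partial_y)(y'+\partial_{y'})G(y,y')=(1+yy')\,G(y,y').$$

Together with (2), these identities give $\varphi h_\beta\in\mathcal H$ and $\|\varphi h_\beta\|_{\mathcal H}^2=1+(\varphi,K\varphi)_\beta$.

For a continuous $\chi$ with $\langle\beta,\chi\rangle=0$ and for small $t$, define the probability measure

$$\gamma_t=\frac{(1+t\chi)(1+tK\chi)}{Z_t}\,\beta,\qquad Z_t=1+t^2(\chi,K\chi)_\beta .$$

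The function $h_\beta(1+tK\chi)/\sqrt{Z_t}$ solves (2) for $\gamma_t$, so it equals $h_{\gamma_t}$. Expanding in $t$,

$$D(\gamma_t,\beta)=t^2(\chi+K\chi,K\chi)_\beta+O(t^3),\qquad N(\gamma_t,\beta)=t^2(\chi+K\chi,\varphi)_\beta^2+O(t^3).$$

By (4) and the full support of $\beta$, the functions $h_\beta K\chi$ with $\chi\in\mathcal C(\mathcal Y)$ are dense in $\mathcal H$. Choose $\chi_n$ with $h_\beta K\chi_n\to\varphi h_\beta$ in $\mathcal H$. Then $\langle\beta,\chi_n\rangle=\langle h_\beta K\chi_n,h_\beta\rangle_{\mathcal H}\to\langle\beta,\varphi\rangle=0$, so we may take $\chi_n$ centered.

Now $K\chi_n\to\varphi$ uniformly. By (4), both $(\chi_n,K\chi_n)_\beta$ and $(\chi_n,\varphi)_\beta$ tend to $\|\varphi h_\beta\|_{\mathcal H}^2$. Therefore

$$\sup\frac ND\ \ge\ 1+(\varphi,K\varphi)_\beta+(\varphi,\varphi)_\beta .$$

Finally, let $\beta$ tend weakly to the uniform measure on the two endpoints. The functions $h_\beta$ lie in the unit ball of $\mathcal H$, so they are equicontinuous and at most $1$. By (2), they are at least $e^{-\Delta/2}$. By uniqueness in (2), they converge uniformly to the solution for the limit measure. For that measure, $K\varphi=\lambda\varphi$ at the endpoints. The right side above thus tends to $1+(1+\lambda)\Delta/4=\kappa$. Optimality in (9) follows from the construction in (17). ∎
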